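# Sharp convergence rates of restarted conjugate gradient methods for functions with fourth-order growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under restricted strong convexity, nonlinear conjugate gradient methods converge linearly for every restart length $r$. We ask how the rate depends on $r$ when the objective function grows only to fourth order away from its minimizers, and we determine the worst-case rate for every $r$. Let $r_1$ be the number of distinct positive eigenvalues of the singular Hessian at the solution, and let $r_2$ be the number obtained by counting each multiple one exactly twice. The function values converge like $k^{-2}$ for $r\le r_1$, like $k^{-4}$ for $r_1<r\le r_2$, and linearly for $r>r_2$. The upper bounds hold for all the usual conjugate gradient parameters and for inexact line searches, and they need neither convexity nor isolated minimizers. For every singular Hessian both sublinear rates are attained by convex polynomials of degree four. Linear convergence can fail for every $r$ if the order of growth exceeds four.

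**Key words.** conjugate gradient, restart, singular Hessian, fourth-order growth, linear convergence

**AMS subject classifications.** 65K05, 90C25, 90C30

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be four times continuously differentiable, with minimal value $f_{min}$ and nonempty set of minimizers $X_f$. We study the conjugate gradient (CG) iteration with restart length $r$,

$$x_{k+1}=x_k+t_kd_k,\qquad d_k=\begin{cases}-g_k&\text{if } r \text{ divides } k,\\ -g_k+\beta_kd_{k-1}&\text{otherwise,}\end{cases}\tag{1.1}$$

where $g_k:=\nabla f(x_k)$. If the Hessian at the solution is positive definite, then $r=n$ gives $n$-step quadratic convergence [1, 7, 9]. Schöpfer [13] weakened strong convexity to restricted strong convexity, which for convex functions amounts to quadratic growth away from $X_f$. He proved linear convergence for every $r$. For the method of Hager and Zhang [6] he also obtained $r$-step superlinear convergence as soon as $r$ is at least the rank $\hat r$ of the Hessian.

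The Hessian may be singular in that result, but only in directions that the iteration never uses. Indeed, for a $C^2$ function with quadratic growth, $X_f$ is a manifold whose tangent space is the nullspace of the Hessian [11]. For convex $f$ it is therefore an affine subspace, and $f$ is invariant under translations along it. This suggests the following question. *How does the rate depend on $r$ if $f$ does grow along the nullspace?* The lowest order at which a smooth function can do so is four, so we assume that near $X_f$

$$f(x)-f_{min}\ge\nu\cdot\operatorname{dist}(x,X_f)^4 .\tag{1.2}$$

The answer depends on two numbers $r_1\le r_2\le\hat r$. The first counts the distinct positive eigenvalues of the Hessian. The second counts every simple positive eigenvalue once and every multiple one twice. We prove that the worst-case rate of $f(x_k)-f_{min}$ is as follows.

| restart length | worst-case rate |
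|---|---|
| $r\le r_1$ | $\Theta(k^{-2})$ |
| $r_1<r\le r_2$ | $\Theta(k^{-4})$ |
| $r>r_2$ | linear |

Informally, at distance $\delta$ from the solution a multiple eigenvalue splits into a cluster of width $O(\delta)$. A long step along the nullspace requires the other components of the gradient to be damped by a factor $\delta^2$, and this takes two CG steps per cluster.

In particular, the classical choice $r=n$ converges linearly on every convex polynomial of degree four that has a minimizer. For the overparameterized factorization of a positive semidefinite matrix of rank $s$, any $r>s(s+3)$ gives local linear convergence, whatever the dimension.

The closest earlier result under (1.2) is due to Davis, Drusvyatskiy and Jiang [3], see also [2]. Assuming (1.2) and constant rank of the Hessian on $X_f$, as we do, they combine short gradient steps with Polyak steps and reach accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ gradients. We show that the standard method (1.1) needs only $O(\log(1/\epsilon))$ iterations, without any information on $f_{min}$. Each iteration contains a line search. For polynomials of degree four an exact search needs only three further function values, so that in this case the number of evaluations is $O(\log(1/\epsilon))$ too. For matrix factorization, linear rates are also known with a preconditioner designed for that problem [14].

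The idea of removing $m$ large eigenvalues by cycles of $m+1$ CG steps goes back to Luenberger [8]. Linear CG has been analysed for clustered spectra in [5], and in the presence of tiny eigenvalues near non-isolated minima in [12]. Our induction on approximate conjugacy follows the pattern of [9] and [13, Theorem 3.16]. The new difficulty is that $t_k$, $\beta_k$ and $\|g_{k+1}\|/\|g_k\|$ are no longer bounded. Our lower bounds perturb the period-two behaviour of restarted CG on quadratics studied by Forsythe [4].

Section 2 collects the consequences of (1.2) and gives examples. Section 3 contains the upper and lower bounds.

## 2. Fourth-order growth

We write $H(x)$ for the Hessian and $\|\cdot\|$ for the Euclidean and the spectral norm.

**Assumption 2.1.** *The function $f$ is $C^4$ and $X_f$ is nonempty and compact. There are $\nu,\bar\epsilon>0$ such that (1.2) holds whenever $f(x)\le f_{min}+\bar\epsilon$. The Hessian has the same rank $\hat r$ at all points of $X_f$.*

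The last condition is void if the minimizer is unique.

**Definition 2.2.** *For a positive semidefinite matrix $\hat H$ and $p\in\{1,2\}$ let*
$$r_p(\hat H):=\sum_{\lambda}\min\{p,\ \text{multiplicity of }\lambda\},$$
*where $\lambda$ runs through the distinct positive eigenvalues of $\hat H$. We set $r_p:=\max_{\hat x\in X_f}r_p(H(\hat x))$.*

The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, these constants and those in $O(\cdot)$ depend only on $f$, on $r$, on the fixed parameters of the method, and on constants implicit in the hypotheses.

**Lemma 2.3.** *Let Assumption 2.1 hold and let $\delta:=(f(x_0)-f_{min})^{1/4}>0$ be sufficiently small.*

*(a) We have $\delta^3\lesssim\|\nabla f(x_0)\|\lesssim\delta^2$.*

*(b) There is a symmetric positive semidefinite matrix $A$ of rank $\hat r$ with $\|H(x_0)-A\|\lesssim\delta^2$.*

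*Let $A$ be any such matrix, $P$ the orthogonal projection onto its range, and $Q:=I-P$.*

*(c) The positive eigenvalues of $A$ are $\asymp1$. If $\|x-x_0\|\le\delta$ and $\|P(x-x_0)\|\lesssim\delta^2$, then $\|QH(x)Q\|\lesssim\delta^2$.*

*(d) For $p=1,2$ there is a monic polynomial $\chi_p$ of degree $r_p$ with coefficients $O(1)$ such that $\|\chi_p(A)P\|\lesssim\delta^p$.*

*Proof.* Let $\hat x$ be a minimizer nearest to $x_0$, and put $\hat H:=H(\hat x)$ and $T:=D^3f(\hat x)$. Let $\hat P,\hat Q$ be the projections onto the range and the nullspace of $\hat H$. By compactness and constant rank, the positive eigenvalues of $\hat H$ are $\asymp1$. Since $\hat x$ is a minimizer, the cubic form of $T$ vanishes on the nullspace. By polarization, $T$ vanishes whenever all three arguments lie there.

(a) The upper bound holds because a short gradient step cannot lead below $f_{min}$. Put $\xi:=\hat P(x_0-\hat x)$ and $\eta:=\hat Q(x_0-\hat x)$. Both are $O(\delta)$ by (1.2). Hence $\nabla f(x_0)=\hat H\xi+O(\delta^2)$, which gives $\xi=O(\delta^2)$. Taylor expansion yields, uniformly in $\hat x$,

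$$\begin{aligned}\delta^4&=\tfrac12\langle\xi,\hat H\xi\rangle+\tfrac12T[\xi,\eta,\eta]+\tfrac1{24}D^4f(\hat x)[\eta]^4+o(\delta^4),\\ \langle\nabla f(x_0),2\xi+\eta\rangle&=2\langle\xi,\hat H\xi\rangle+2T[\xi,\eta,\eta]+\tfrac16D^4f(\hat x)[\eta]^4+o(\delta^4).\end{aligned}$$

The second line thus equals $4\delta^4+o(\delta^4)$, and the lower bound follows.

(b) If $x-\hat x=O(\delta)$ and $\hat P(x-\hat x)=O(\delta^2)$, then $H(x)=\hat H+T[x-\hat x]+O(\delta^2)$ implies

$$\hat PH(x)\hat Q=O(\delta),\qquad \hat QH(x)\hat Q=O(\delta^2).\tag{2.1}$$

Write $H(x_0)$ in blocks $H_{11},H_{12},H_{21},H_{22}$ with respect to $\hat P,\hat Q$. Replacing $H_{22}$ by $H_{21}H_{11}^{-1}H_{12}$ gives a suitable $A$.

(c) We have $\|A-\hat H\|\lesssim\delta$, so the ordered eigenvalues of $A$ and $\hat H$ differ by $O(\delta)$. Moreover $\hat HQ=(\hat H-A)Q$ shows that $\hat PQ=O(\delta)$. Hence $\hat P(x-\hat x)=O(\delta^2)$, and the claim follows from (2.1) and $Q=\hat QQ+\hat PQ$.

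(d) For $\chi_1$ take one factor $t-\lambda$ for each distinct positive eigenvalue $\lambda$ of $\hat H$. For $\chi_2$ take $(t-\lambda)^2$ if $\lambda$ is multiple. If $\lambda$ is simple, take $t-\lambda'$, where $\lambda'$ is the corresponding eigenvalue of $A$. Multiply by a power of $t$ if the degree is less than $r_p$. □

**Example 2.4.** *A convex polynomial of degree at most four with a unique minimizer satisfies Assumption 2.1.*

*Proof.* For a unit vector $u$ the polynomial $\psi(t):=f(\hat x+tu)-f_{min}$ is nondecreasing for $t\ge0$, and $\psi(1)\gtrsim1$. By the equivalence of norms on polynomials of degree at most four, $\psi(1)\lesssim t^{-4}\max_{[0,t]}|\psi|=t^{-4}\psi(t)$ for $0<t\le1$. □

The growth property in the next example is known, see [3].

**Example 2.5.** *Let $M\in\mathbb R^{N\times N}$ be positive semidefinite of rank $s<N'$. Let $\mathcal A$ be linear with $\|\mathcal A(Z)\|\gtrsim\|Z\|_F$ for all symmetric $Z$ of rank at most $N'+s$. Then*
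$$f(U):=\tfrac14\|\mathcal A(UU^T-M)\|^2,\qquad U\in\mathbb R^{N\times N'},$$
*satisfies Assumption 2.1. For $f(U)=\frac14\|UU^T-M\|_F^2$ we have $r_2\le s(s+3)$, and $r_2\le3$ if $s=1$.*

*Proof.* The set $X_f=\{U\mid UU^T=M\}$ is a single orbit under right multiplication by orthogonal matrices. This action leaves $f$ invariant, so the spectrum of the Hessian is constant on $X_f$. For $\hat U\in X_f$ we have, with the nuclear norm $\|\cdot\|_*$,

$$\operatorname{dist}(U,X_f)^2=\|U\|_F^2+\|\hat U\|_F^2-2\|U^T\hat U\|_*\le\|(UU^T)^{1/2}-M^{1/2}\|_F^2\le\|UU^T-M\|_* .$$

The last step is the Powers–Størmer inequality [10]. This proves (1.2).

In the second case the Hessian is $V\mapsto V\hat U^T\hat U+\hat UV^T\hat U$. In bases in which $\hat U$ is diagonal one sees that its positive eigenvalues are of the form $\mu_i$ or $\mu_i+\mu_j$, where $\mu_1,\dots,\mu_s$ are those of $M$. These are at most $s(s+3)/2$ values. For $s=1$ the eigenvalue $2\mu_1$ is simple. □

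## 3. Restarted conjugate gradient methods

We put $f_k:=f(x_k)$ and $y_k:=g_{k+1}-g_k$, and we admit all parameters of the form

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2-\phi_k\langle g_{k+1},g_k\rangle}{N_k}-\mu_k\frac{\|y_k\|^2\langle g_{k+1},d_k\rangle}{\langle y_k,d_k\rangle^2}.\tag{3.1}$$

Here $\phi_k\in[0,1]$, $\mu_k\in[0,\bar\mu]$ for a fixed $\bar\mu$, and $N_k$ is a convex combination of $\|g_k\|^2$, $-\langle g_k,d_k\rangle$ and $\langle y_k,d_k\rangle$. This covers all twelve choices in [13, Table 3.1], among them those of Fletcher–Reeves, Polak–Ribière–Polyak, Hestenes–Stiefel, Dai–Yuan and Hager–Zhang.

Fix $\alpha,\alpha'\in(0,1)$ and $C_0\ge0$. As in [13, Theorem 3.16(b)], the step length $t_k>0$ must satisfy

$$|\langle g_{k+1},d_k\rangle|\le\min\{\alpha',C_0\|g_k\|\}\cdot|\langle g_k,d_k\rangle| .\tag{3.2}$$

In addition each step must satisfy at least one of the following conditions.

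(LS1) **Armijo condition:** $f_{k+1}\le f_k+\alpha t_k\langle g_k,d_k\rangle$.

(LS2) **Monotonicity:** $f$ is nonincreasing along the segment from $x_k$ to $x_{k+1}$.

We call the search *exact* if $\langle g_{k+1},d_k\rangle=0$ and (LS2) holds. On a compact level set the first stationary point along a descent direction gives such a step. If (1.1) fails to produce a descent direction, we use $d_k=-g_k$ instead. If $g_k=0$, the sequence is continued as a constant.

On a compact level set, (3.2) gives $t_k\ge(1-\alpha')/L$ for a restart step, where $L$ is a Lipschitz constant of $\nabla f$ on the convex hull. With either (LS1) or (LS2) it follows that

$$f_k-f_{k+1}\gtrsim\|g_k\|^2\qquad\text{if } d_k=-g_k.\tag{3.3}$$

### 3.1. Slow steps

Let Assumption 2.1 hold. We consider one cycle $x_0,\dots,x_r$, with $\delta,A,P,Q$ as in Lemma 2.3. The direction, length and initial slope of step $j$ are

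$$u_j:=\frac{d_j}{\|d_j\|},\qquad \ell_j:=\|x_{j+1}-x_j\|,\qquad\sigma_j:=-\langle g_j,u_j\rangle .$$

We further set

$$w_j:=\sigma_j\ell_j,\qquad a_j:=\|Pu_j\|,\qquad v_j:=\sigma_ju_j,\qquad z_j:=Pv_j,\qquad h_j:=y_j/\ell_j=H_ju_j,$$

where $H_j$ is the mean of the Hessian over the step.

**Lemma 3.1.** *If $\sigma_j\gtrsim\delta^3$, then $f_j-f_{j+1}\gtrsim\min\{w_j,\delta^4\}$.*

*Proof.* This is clear under (LS1). Under (LS2) put $\ell:=\min\{\ell_j,c\delta\}$ with a small constant $c$. The cubic Taylor polynomial of $t\mapsto f(x_j+tu_j)-f_j$ is bounded in modulus on $[0,\ell]$ by $f_j-f_{j+1}+O(\ell^4)$. Its linear coefficient therefore satisfies $\sigma_j\ell\lesssim f_j-f_{j+1}+\ell^4$. Since $\ell^4\lesssim c^3\sigma_j\ell$, the last term can be absorbed on the left. □

Let $\tau>0$ be a small parameter, on which no implicit constant will depend. We call step $j$ *slow* if

$$w_j\le\tau^2\delta^4\qquad\text{and}\qquad f_{j+1}-f_{min}\ge\delta^4/2 .$$

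After a slow step we have $\delta^3\lesssim\|g_{j+1}\|\lesssim\delta^2$ by Lemma 2.3(a).

Put $\omega:=0$ if all searches are exact and $\omega:=\delta^2$ otherwise, so that $|\langle g_{j+1},u_j\rangle|\lesssim\omega\sigma_j$. We measure the deviation from linear CG by

$$\zeta_j:=\max\Big\{\omega\delta^2,\ \max_{i<l\le j}\frac{\sigma_l}{a_i}\big|\langle u_i,h_l\rangle-\langle u_l,h_i\rangle\big|\Big\}.\tag{3.4}$$

The upper bounds only need $\zeta_j\lesssim\delta^4$. The lower bounds will use a smaller value.

**Lemma 3.2.** *Let $\tau$ and $\delta$ be sufficiently small, let $0\le j<r$, and suppose that the steps $0,\dots,j-1$ are slow. Then (1.1) produces a descent direction $d_j$, and*

$$\delta^3\lesssim\sigma_j\lesssim\sigma_{j-1},\qquad a_j\lesssim a_{j-1}\asymp\frac{\sigma_j}{\|g_j\|},\qquad\sigma_j\|d_j\|=(1+O(\omega))\|g_j\|^2,\tag{3.5}$$

$$g_j=-\gamma_jv_j+\gamma_j'v_{j-1}\quad\text{with}\quad\gamma_j\asymp\frac{\|g_j\|^2}{\sigma_j^2},\quad\gamma_j'\asymp\frac{\|g_j\|^2}{\sigma_{j-1}^2},\tag{3.6}$$

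$$\|Q(g_j+v_j)\|\lesssim\tau\sigma_j,\tag{3.7}$$

$$|\langle u_j,h_i\rangle|\lesssim\zeta_{j-1}a_i/\sigma_j\qquad(i<j).\tag{3.8}$$

*For $j=0$ we put $a_{-1}:=1$ and omit all other terms with index $-1$. If step $j$ is slow as well, then*

$$a_j\gtrsim\frac\delta\tau,\qquad\ell_j\asymp\frac{\sigma_j}{a_j^2},\qquad\|g_j\|+\|g_{j+1}\|\asymp\|y_j\|\asymp\frac{\sigma_j}{a_j}\asymp\sqrt{w_j},\tag{3.9}$$

$$\|h_j-Au_j\|\lesssim\frac{\delta^4}{\sigma_j},\qquad\|Qh_j\|\lesssim\frac{\delta^4a_j}{\sigma_j},\qquad\|Qy_j\|\lesssim\tau\delta^3,\tag{3.10}$$

$$\zeta_j\lesssim\delta^4,\qquad|\langle g_{j+1},u_i\rangle|\lesssim\zeta_ja_i/a_j^2\qquad(i\le j).\tag{3.11}$$

*Proof.* We use induction on $j$. It has at most $r$ stages, so the constants may grow from one stage to the next. For $j=0$ we have $v_0=-g_0$, and (3.5)–(3.8) hold.

*Part 1.* Assume (3.5)–(3.8) up to index $j$ and (3.9)–(3.11) below $j$, and let step $j$ be slow. For $i\le j$ we have
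$$\ell_i=w_i/\sigma_i\lesssim\tau^2\delta^4/\sigma_j\lesssim\tau^2\delta .$$
For $i\le j+1$ it follows that $\|x_i-x_0\|\le\delta$ and $g_i-g_0=A(x_i-x_0)+O(\delta^2)$. Hence $\|P(x_i-x_0)\|\lesssim\delta^2$. Using $\sigma_j\le\|g_j\|\lesssim\delta^2$ and Lemma 2.3(c), we obtain

$$\|H_j-A\|\lesssim\delta^4/\sigma_j\lesssim\delta,\qquad\|QH_jQ\|\lesssim\delta^2 .\tag{3.12}$$

By (3.2) and (3.12),
$$\sigma_j/\ell_j\asymp\langle u_j,h_j\rangle=\langle u_j,Au_j\rangle+O(\delta a_j+\delta^2).$$
The left side equals $\sigma_j^2/w_j\gtrsim\delta^2/\tau^2$, and $\langle u_j,Au_j\rangle\asymp a_j^2$. For small $\tau$ this forces $a_j\gtrsim\delta/\tau$. Consequently $\sigma_j/\ell_j\asymp a_j^2$ and $\|h_j\|\asymp a_j$. Since $\|g_j\|\lesssim\sigma_j/a_j$ by (3.5), all of (3.9) follows.

Next, (3.12) gives the first bound in (3.10) and $\|Qh_j\|\lesssim\delta^4a_j/\sigma_j+\delta^2$. The term $\delta^2$ can be dropped because $\sigma_j/a_j\lesssim\delta^2$. Multiplying by $\ell_j$ gives $\|Qy_j\|\lesssim\delta^4/a_j\lesssim\tau\delta^3$. This proves (3.10).

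For $i<j$ we split the following inner products into their $P$- and $Q$-parts. By (3.10), $a_j\lesssim a_i$ and $\sigma_j\lesssim\sigma_i$,

$$|\langle u_j,h_i-Au_i\rangle|+|\langle u_i,h_j-Au_j\rangle|\lesssim\delta^4a_i/\sigma_j .\tag{3.13}$$

As $A$ is symmetric, $\zeta_j\lesssim\delta^4$. For $i<l\le j$, (3.4) and (3.8) give
$$|\langle u_i,y_l\rangle|\lesssim\ell_l\zeta_ja_i/\sigma_l\lesssim\zeta_ja_i/a_j^2 .$$
Also $|\langle u_i,g_{i+1}\rangle|\lesssim\omega\sigma_i\asymp\omega\|y_i\|a_i\lesssim\zeta_ja_i$. Summation yields (3.11).

*Part 2.* Now assume all assertions up to index $j$, and let $j+1<r$. Write $g:=g_{j+1}$, $G:=\|g\|$, $\zeta:=\zeta_j$ and
$$\sigma:=(G^{-2}+\sigma_j^{-2})^{-1/2}\asymp\min\{G,\sigma_j\}\gtrsim\delta^3 .$$
Note that $\omega\le\delta\lesssim\tau$, because $1\ge a_0\gtrsim\delta/\tau$. By (3.6), (3.11) and (3.9), for $i\le j$,

$$|\langle g,g_i\rangle|\lesssim\Big(\frac{\|g_i\|^2}{\|y_i\|}+\frac{\|g_i\|^2}{\|y_{i-1}\|}\Big)\frac{\zeta}{a_j^2}\lesssim\|g_i\|\frac\zeta{a_j^2}.\tag{3.14}$$

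We claim that

$$Qg=-Qv_j+O(\tau\sigma_j)\qquad\text{and}\qquad a_jG\asymp\sigma .\tag{3.15}$$

The first relation follows from (3.7) and (3.10). The bound $a_jG\lesssim\sigma$ follows from (3.9) and $a_j\le1$. The reverse bound is clear if $a_j\ge\frac12$. Otherwise
$$O(\omega\sigma_j)=\langle g,u_j\rangle=\langle g,Pu_j\rangle-(1-a_j^2)\sigma_j+O(\tau\sigma_j)$$
shows that $a_jG\ge\sigma_j/2$.

Put $B:=\beta_{j+1}\|d_j\|$. By (3.2) and (3.5), both $N_j$ and $\langle y_j,d_j\rangle$ equal $(1+O(\omega))\sigma_j\|d_j\|$. Hence (3.1) and (3.14) give

$$B\sigma_j=G^2+O\big(|\langle g,g_j\rangle|+\omega\|y_j\|^2\big)=G^2+O\big(\|y_j\|\zeta/a_j^2\big)=(1+O(\tau))G^2 .\tag{3.16}$$

In the last step we used $\|y_j\|\zeta/(a_jG)^2\lesssim\tau\delta^2\cdot\delta^4/\delta^6=\tau$. The vector $d:=-g+Bu_j$ therefore satisfies

$$\langle g,d\rangle=-(1+O(\omega))G^2,\qquad\|d\|^2=G^2+B^2+O(\omega G^2)=(1+O(\tau))G^4/\sigma^2 .$$

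So $d_{j+1}=d$ is a descent direction and $\sigma_{j+1}=(1+O(\tau))\sigma$. Since $Ba_j\asymp G^2/\|y_j\|\lesssim G$, we also have
$$a_{j+1}\le(G+Ba_j)/\|d\|\lesssim\sigma/G\asymp a_j .$$
This proves (3.5) for $j+1$.

Relation (3.6) holds with $\gamma:=\|d\|/\sigma_{j+1}$ and $\gamma':=B/\sigma_j$, and these numbers satisfy $\gamma=(1+O(\tau))(1+\gamma')$. By (3.15),
$$\gamma Qv_{j+1}=-Qg+\gamma'Qv_j=-(1+\gamma')Qg+O(\tau B).$$
Dividing by $1+\gamma'$ and using $B\lesssim\|d\|=\gamma\sigma_{j+1}$ gives (3.7).

Finally we show that $|\langle d,y_i\rangle|\lesssim\|y_i\|\zeta/a_j^2$ for $i\le j$. For $i<j$ we have
$$\langle d,y_i\rangle=-\langle g,g_{i+1}-g_i\rangle+B\ell_i\langle u_j,h_i\rangle ,$$
and we apply (3.14), (3.8) and $B/\sigma_j\lesssim a_j^{-2}$. For $i=j$ we have
$$\langle d,y_j\rangle=-G^2+\langle g,g_j\rangle+(1+O(\omega))B\sigma_j ,$$
and we apply (3.14) and (3.16). Since $\|d\|\asymp\sigma_{j+1}/a_j^2$ and $\|y_i\|\asymp\ell_ia_i$, division by $\ell_i\|d\|$ gives (3.8) for $j+1$. □

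Although the coefficients of (1.1) are unbounded, the vectors $v_j$ obey a three-term recurrence with bounded coefficients. This gives the link to polynomials.

**Lemma 3.3.** *In the situation of Lemma 3.2, let the steps $0,\dots,j-1$ be slow.*

*(a) Let $D$ be a matrix of norm $O(1)$ that commutes with $P$, and put $e_l:=(H_l-D)v_l$. For every monic polynomial $\pi$ of degree $j$ with coefficients $O(1)$ there is a representation*
$$\pi(D)v_0=\sum_{l\le j}c_lv_l+e,\qquad|c_j|\asymp1,\quad\|Pe\|\lesssim\max_{l<j}\|Pe_l\|,\quad\|Qe\|\lesssim\max_{l<j}\|Qe_l\| .$$
*For some such $\pi$ we have $c_l=0$ for all $l<j$. If $D=A$, then $\|e\|\lesssim\delta^4$.*

*(b) If step $j$ is slow as well, then $\sum_{l\le j}|c_l|\,\|z_l\|\lesssim\|\sum_{l\le j}c_lz_l\|$ for all real $c_0,\dots,c_j$.*

*Proof.* (a) For $l<j$ insert (3.6) into $H_lv_l=(\sigma_l/\ell_l)(g_{l+1}-g_l)$. We have $\sigma_l/\ell_l\asymp a_l^2$ and $\gamma_{l+1}\asymp a_l^{-2}$, while $\gamma_{l+1}',\gamma_l,\gamma_l'\lesssim a_l^{-2}$. Hence
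$$Dv_l=b_lv_{l+1}+b_l'v_l+b_l''v_{l-1}-e_l,\qquad|b_l|\asymp1,\quad|b_l'|+|b_l''|\lesssim1 .$$
By induction, $v_0,Dv_0,\dots,D^jv_0$ are obtained from $v_0,\dots,v_j$ by a triangular matrix, up to errors of the stated size. This matrix has bounded entries and diagonal entries of modulus $\asymp1$, so its inverse is bounded too. This proves the first two claims. The third follows from (3.10).

(b) We have $\|z_l\|=\sigma_la_l\gtrsim\delta^4/\tau$. For $i<l$, (3.8) and (3.13) give
$$|\langle z_l,Az_i\rangle|\lesssim\delta^4\|z_i\|\lesssim\tau\|z_i\|\|z_l\| .$$
On the range of $A$ the $A$-norm is equivalent to the Euclidean norm. In the $A$-inner product the normalized vectors $z_l$ thus have Gram matrix $I+O(\tau)$. □

### 3.2. Upper bounds

**Theorem 3.4.** *Let Assumption 2.1 hold. Consider (1.1) with any parameters (3.1) and any line search as above. There are $\epsilon_0,c>0$ such that every cycle starting with $\epsilon:=f_{mr}-f_{min}\le\epsilon_0$ satisfies*

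$$f_{mr}-f_{(m+1)r}\ge c\cdot\begin{cases}\epsilon^{3/2}&\text{for every } r,\\ \epsilon^{5/4}&\text{if } r>r_1,\\ \epsilon&\text{if } r>r_2.\end{cases}\tag{3.17}$$

*If $f_0-f_{min}\le\epsilon_0$, then $f_k-f_{min}$ and $\operatorname{dist}(x_k,X_f)^4$ are accordingly $O(k^{-2})$, $O(k^{-4})$, and $O(q^k)$ for some $q\in(0,1)$.*

*Proof.* We may take $m=0$ and $\epsilon=\delta^4>0$. Fix a sufficiently small $\tau$.

Suppose that some step of the cycle is not slow, and let $j$ be the first such step. Then $\sigma_j\gtrsim\delta^3$ by (3.5). Either $f-f_{min}$ has been halved, or Lemma 3.1 gives $f_j-f_{j+1}\gtrsim\tau^2\delta^4$. In both cases (3.17) holds.

Now let all steps be slow. Then $f_0-f_r\gtrsim\max_jw_j$ by Lemma 3.1. The first bound follows from $w_0\gtrsim\|g_0\|^2\gtrsim\delta^6$.

If $j:=r_p<r$, we apply Lemma 3.3 with $D=A$ and the polynomial $\chi_p$ from Lemma 2.3(d). Together with (3.9) this gives

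$$\frac{\delta^6}{\sqrt{w_j}}\lesssim\frac{\sigma_j^2}{\sqrt{w_j}}\asymp\|z_j\|\lesssim\|\chi_p(A)z_0\|+\delta^4\lesssim\delta^p\|g_0\|+\delta^4 .$$

For $p=1$ the right side is $O(\delta\sqrt{w_0})$. Hence $\sqrt{w_0w_j}\gtrsim\delta^5$, which gives the second bound. For $p=2$ we obtain $\delta^4/\tau\lesssim\delta^4$, which is false for small $\tau$. So for $r>r_2$ the steps cannot all be slow, and the third bound holds.

Finally, $0<\epsilon'\le\epsilon-c\epsilon^{1+1/s}$ implies $(\epsilon')^{-1/s}\ge\epsilon^{-1/s}+c/s$. With $s=2$ and $s=4$ this gives the sublinear rates. The bounds for the distance follow from (1.2). □

**Corollary 3.5.** *Let Assumption 2.1 hold. Suppose that the level set of $x_0$ is compact and contains no stationary point outside $X_f$, as is the case for convex $f$. Then the rates of Theorem 3.4 hold without a restriction on $f_0$, and the convergence is linear whenever $r\ge n$.*

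*For $r\ge n$ and any convex polynomial of degree at most four that attains its minimum, the iterates converge R-linearly to a minimizer from every starting point.*

*Proof.* By (3.3) and compactness, $f_k\to f_{min}$, so Theorem 3.4 eventually applies. If $\hat r<n$, then $r\ge n$ implies $r>r_2$. If $\hat r=n$, then $\|\nabla f\|^2\gtrsim f-f_{min}$ near $X_f$, and (3.3) alone gives a linear rate.

A polynomial that is constant on a segment is constant on the whole line. Hence the minimizers of a convex polynomial form an affine subspace, and by convexity $f$ is invariant under translations along it. The iterates stay in the orthogonal affine subspace through $x_0$. There the minimizer is unique and Example 2.4 applies. □

### 3.3. Lower bounds

Neither the thresholds nor the exponents in Theorem 3.4 can be improved, whatever the singular Hessian is.

**Theorem 3.6.** *Let $\hat H$ be a singular symmetric positive semidefinite matrix and let $1\le r\le r_2(\hat H)$. There is a convex polynomial $f$ of degree four with $f(0)=0$, $H(0)=\hat H$ and $f(x)\ge\|x\|^4/8$ that has the following property. Arbitrarily close to $0$ there are starting points for which (1.1), with any parameters (3.1) and exact line search, satisfies*

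$$f_k\ge c\cdot\begin{cases}k^{-2}&\text{if } r\le r_1(\hat H),\\ k^{-4}&\text{if } r>r_1(\hat H),\end{cases}$$

*for some $c>0$ and all $k\ge1$.*

We first construct $f$. Choose orthonormal eigenvectors of $\hat H$ for the eigenvalue $0$ and for positive eigenvalues $\lambda_1,\dots,\lambda_r$. We take the $\lambda_i$ distinct if $r\le r_1(\hat H)$, and otherwise such that no value occurs more than twice. Two indices with the same eigenvalue are called a *pair*. Let $\eta,\xi_1,\dots,\xi_r$ be the corresponding coordinates of $x$.

With $s^2:=\frac13\min_i\lambda_i$, let $s_i$ equal $s$ and $-s$ for the two members of a pair, and $0$ for unpaired $i$. Define

$$f(x):=\tfrac12\langle x,\hat Hx\rangle+\tfrac12\eta\sum_{i=1}^rs_i\xi_i^2+\tfrac14\|x\|^4 .\tag{3.18}$$

We have $s|\eta|\le s^2+\eta^2/4$, which gives $f(x)\ge\|x\|^4/8$. The second derivative in a direction with components $\dot\eta,\dot\xi_i$ is at least

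$$\sum_i(\lambda_i+s_i\eta+\|x\|^2)\dot\xi_i^2+2\dot\eta\sum_is_i\xi_i\dot\xi_i+\|x\|^2\dot\eta^2\ \ge\ \sum_i\big(\lambda_i-\tfrac54s^2\big)\dot\xi_i^2\ \ge\ \tfrac12\sum_i\lambda_i\dot\xi_i^2 .\tag{3.19}$$

So $f$ is convex. The span of the chosen eigenvectors is invariant under the iteration, and we may assume $n=r+1$. Put

$$\Lambda_0:=3\eta^2,\qquad\Lambda_i:=\lambda_i+s_i\eta+\eta^2,\qquad\pi_i(t):=\prod_{1\le l\le r,\ l\ne i}(t-\Lambda_l)\qquad(1\le i\le r).$$

The components of the gradient are $g^0=\eta^3+O(\|\xi\|^2)$ and $g^i=(\Lambda_i+\|\xi\|^2)\xi_i$.

For $\eta>0$ let $\rho_i:=g^i/\eta^3$. We call $x$ *$K$-balanced* if $\eta>0$ and the numbers $|\rho_i|$ for unpaired $i$ and $\sqrt\eta\,|\rho_i|$ for paired $i$ all lie in $[1/K,K]$. We set $\theta:=\sqrt\eta$ if there is a pair and $\theta:=\eta$ otherwise. Thus $\theta^2\le\eta\le\theta$ for $\eta\le1$.

**Lemma 3.7.** *Fix $K$, and let $x_0$ be $K$-balanced with $\eta$ sufficiently small. Let unprimed quantities refer to $x_0$ and primed ones to $x_r$. Then, with constants depending on $K$,*

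$$\eta'=(1+O(\theta^2))\,\eta,\qquad f_0\asymp\eta^4,\qquad f_0-f_r\gtrsim\theta^2f_0,\tag{3.20}$$

$$\rho_i\rho_i'=-(1+O(\theta^3))\,\frac{\pi_i(\Lambda_0)}{\pi_i(\Lambda_i)}\qquad(1\le i\le r).\tag{3.21}$$

*If there is a pair, then moreover, as $\eta\to0$,*

$$1-\frac{\eta'}\eta=(1+o(1))\,\eta^2\sum_i\frac{(\rho_i')^2}{\lambda_i}.\tag{3.22}$$

*Proof.* We have $\|\xi\|\asymp\|g_0\|\asymp\theta\eta^2$ and $\delta\asymp\eta$. With (3.3) this gives the last two claims in (3.20). Let $P$ be the projection onto the $\xi$-coordinates and $D:=\operatorname{diag}(\Lambda_0,\dots,\Lambda_r)$. The matrix $A:=DP$ is admissible in Lemma 2.3. The number $|\pi_i(\Lambda_i)|$ is $\asymp\eta$ for paired $i$ and $\asymp1$ otherwise, so

$$\eta^4/\theta\lesssim|\pi_i(\Lambda_i)g_0^i|\lesssim\eta^3 .\tag{3.23}$$

*All steps are slow.* We show by induction that $w_j\lesssim\theta^2\eta^4$ for $j<r$. Assume this for the earlier steps. Convexity gives $f_i-f_{i+1}\le w_i$, so these steps are slow with $\tau=O(\theta)$.

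Lemma 3.3(a) provides a monic $\pi$ of degree $j$ with $c_jz_j=\pi(A)z_0+O(\eta^4)$ and $|c_j|\asymp1$. Lagrange interpolation of $t^{r-1-j}\pi(t)$ gives
$$1=\sum_{i=1}^r\Lambda_i^{r-1-j}\,\pi(\Lambda_i)/\pi_i(\Lambda_i).$$
Hence $|\pi(\Lambda_i)|\gtrsim|\pi_i(\Lambda_i)|$ for some $i$, and (3.23) bounds $\|z_j\|$ from below. Furthermore $\sigma_j\lesssim\sigma_0\lesssim\theta\eta^2$, and $\|Qg_j\|\lesssim\eta^3$ by (3.10). With (3.7) we obtain

$$\eta^4/\theta\lesssim\|z_j\|\lesssim\theta\eta^2,\qquad\|Qv_j\|\lesssim\eta^3,\qquad\frac{\sigma_j}{a_j}=\frac{\|z_j\|^2+\|Qv_j\|^2}{\|z_j\|}\lesssim\theta\eta^2 .\tag{3.24}$$

The exact search and (3.19) give $\sigma_j=\langle y_j,u_j\rangle\gtrsim\ell_ja_j^2$. Thus $w_j\lesssim\sigma_j^2/a_j^2\lesssim\theta^2\eta^4$, which completes the induction.

*A sharper bound for $\zeta$.* By (3.9) we have $a_j\gtrsim\eta/\theta$, and all gradients of the cycle are $O(\theta\eta^2)$. Hence the $\xi$-coordinates remain $O(\theta\eta^2)$. Up to the end of step $j$ the $\eta$-coordinate changes by at most
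$$\sum_{i\le j}\frac{\ell_i}{\sigma_i}\|Qv_i\|\lesssim\frac{\eta^3}{a_j^2}\lesssim\theta^2\eta .$$
This completes (3.20). Differentiating (3.18) twice, we now find

$$P(H_j-D)P=O(\eta^3/a_j^2),\qquad P(H_j-D)Q=O(\theta\eta^2),\qquad Q(H_j-D)Q=O(\theta^2\eta^2).$$

By (3.24) and $\theta^2\le\eta$, the vectors $e_j=(H_j-D)v_j$ satisfy

$$\|Pe_j\|\lesssim\theta\eta^5,\qquad\|Qe_j\|\lesssim\theta\eta^2\|z_j\|\lesssim\theta^2\eta^4 .$$

The term with indices $i<l$ in (3.4) equals $|\langle v_i,e_l\rangle-\langle v_l,e_i\rangle|/\|z_i\|$. Since $\|z_l\|\lesssim\|z_i\|$ and $\omega=0$, it follows that $\zeta_{r-1}\lesssim\theta\eta^5$. Now (3.11) gives

$$|\langle g_r,v_l\rangle|\lesssim\theta^3\eta^3\|z_l\|\qquad(l<r).\tag{3.25}$$

*Proof of (3.21).* By Lemma 3.3 and (3.23) we can write $\pi_i(D)v_0=\sum_{l<r}c_lv_l+e$, where
$$\|Pe\|\lesssim\theta\eta^5,\qquad\|Qe\|\lesssim\theta^2\eta^4,\qquad\sum_l|c_l|\,\|z_l\|\lesssim\eta^3 .$$
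We take the inner product with $g_r$ and use (3.25), $\|Pg_r\|\lesssim\theta\eta^2$ and $\|Qg_r\|\lesssim\eta^3$. The result is
$$\pi_i(\Lambda_i)g_0^ig_r^i+\pi_i(\Lambda_0)g_0^0g_r^0=O(\theta^3\eta^6).$$
Here $|\pi_i(\Lambda_0)|\asymp1$ and $g_0^0g_r^0=(1+O(\theta^3))(\eta\eta')^3$. This proves (3.21).

*Proof of (3.22).* Now $\theta^2=\eta$. By (3.25) and (3.9),
$$|\langle g_r,x_r-x_0\rangle|\lesssim\theta^3\eta^3\sum_l\ell_la_l\lesssim\eta^7 .$$
At both ends of the cycle $\xi_i=(1+O(\eta))g^i/\lambda_i$. Therefore
$$g_r^0\,(\eta-\eta')=\sum_i\frac{(g_r^i)^2}{\lambda_i}-\sum_i\frac{g_r^ig_0^i}{\lambda_i}+O(\eta^6).$$
By (3.21) the first sum is $\asymp\eta^5$, and the unpaired terms of the second sum are $O(\eta^6)$. For a pair $i,l$ we have $\pi_i(\Lambda_0)/\pi_l(\Lambda_0)\to1$ and $\pi_i(\Lambda_i)/\pi_l(\Lambda_l)\to-1$. Its two terms in the second sum thus cancel up to $o(\eta^5)$, and (3.22) follows. □

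*Proof of Theorem 3.6.* Start with a small $\eta_0>0$, and with $\xi_i=\eta_0^{5/2}$ for paired $i$ and $\xi_i=\eta_0^3$ otherwise. In this proof $\eta_m,\theta_m,\rho_{i,m}$ refer to $x_{mr}$. We show that all $x_{mr}$ are $K$-balanced, for a constant $K$ specified below.

Suppose this holds for $m\le M$. Since $f$ decreases, $\eta_m\lesssim\eta_0$. All smallness conditions on $\eta_0$ below may depend on $K$, but not on $M$.

Define $T_0:=\eta_0^{-1/2}$ and $T_{m+1}:=1/(\eta_mT_m)$. Let $R_{i,m}:=|\rho_{i,m}|/T_m$ for paired $i$, and $R_{i,m}:=|\rho_{i,m}|$ otherwise. Then (3.21) reads
$$R_{i,m}R_{i,m+1}=(1+O(\theta_m^3))\,\kappa_i(\eta_m),$$
with a function $\kappa_i$ that is smooth and positive near $0$. Since $|\eta_{m+1}-\eta_m|\lesssim\theta_m^3$, we get $R_{i,m+2}/R_{i,m}=1+O(\theta_m^3)$ for $m<M$. By (3.20) and $\theta_m\lesssim f_{mr}^{1/8}$,

$$\sum_{m\le M}\theta_m^3\lesssim\sum_{m\le M}f_{mr}^{-7/8}\,(f_{mr}-f_{(m+1)r})\le8f_0^{1/8}.$$

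As $\eta_0\to0$ we have $R_{i,0}\to\lambda_i$ and $R_{i,1}\to\kappa_i(0)/\lambda_i$. Hence for small $\eta_0$ all $R_{i,m}$ with $m\le M+1$ lie in $[1/K_0,K_0]$, where $K_0$ depends only on $f$. If there is no pair, the choice $K:=K_0$ closes the induction.

If there is a pair, we must also control $V_m:=\eta_mT_m^2$. Put $E_m:=1-\eta_{m+1}/\eta_m$. Then $V_0=1$ and $V_mV_{m+1}=1-E_m$, so that

$$\frac{V_{m+1}}{V_{m-1}}=\frac{1-E_m}{1-E_{m-1}}=1+o(1)\qquad(1\le m\le M).$$

The unpaired terms in (3.22) are negligible. Therefore $E_m/(\eta_mV_{m+1})\in[1/K_1,K_1]$ for $m\le M$, where $K_1\ge1$ depends only on $f$. It follows that $E_m/E_{m-1}$ lies within a factor $K_1^2$ of
$$\frac{\eta_mV_{m+1}}{\eta_{m-1}V_m}=(1+o(1))V_{m-1}^2 .$$
If $V_{m-1}\ge2K_1$, then $E_m>E_{m-1}$ and hence $V_{m+1}<V_{m-1}$. If $V_{m-1}\le1/(2K_1)$, then likewise $V_{m+1}>V_{m-1}$. Thus $V_m\in[1/(4K_1),4K_1]$ for all $m\le M+1$. For paired $i$ we have $\sqrt{\eta_m}\,|\rho_{i,m}|=R_{i,m}\sqrt{V_m}$, so the choice $K:=2K_0\sqrt{K_1}$ closes the induction.

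Now (3.20) holds in every cycle and gives $\theta_{m+1}^{-2}\le\theta_m^{-2}+O(1)$. Hence $\theta_m^2\ge c/(m+1)$ for some $c>0$. The theorem follows from $f_{mr}\ge\eta_m^4/8$ and the monotonicity of $f_k$. □

The order four in (1.2) is sharp as well.

**Counterexample 3.8.** *For real $p>4$ let $f(\xi,\eta):=(\xi-\eta^2)^2+|\eta|^p$. This function is $C^4$ and satisfies $f(x)\gtrsim\|x\|^p$ near $0$. For every $r$, iteration (1.1) with exact line search, started at $(\eta_0^2,\eta_0)$ with small $\eta_0>0$, satisfies $f_k\ge c\,k^{-4p/(p-4)}$ for some $c>0$ and all $k\ge1$.*

*Proof.* By (LS2), $|\xi-\eta^2|\le\sqrt{f_k}$ along step $k$. The second difference of $\xi-\eta^2$ at the endpoints and the midpoint of the step gives $(\eta_{k+1}-\eta_k)^2\le8\sqrt{f_k}$.

We claim that $f\le2|\eta|^p$ at the start of every cycle. If this holds for one cycle, that cycle changes $\eta$ by $O(|\eta|^{p/4})=o(|\eta|)$. If even $f\le\frac32|\eta|^p$, the claim persists because $f$ decreases. Otherwise $\|\nabla f\|^2\ge4(\xi-\eta^2)^2\ge\frac43f$. Then by (3.3) the restart step reduces $f$ by a fixed factor, and the claim again persists.

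Thus $|\eta|^{-(p-4)/4}$ grows by $O(1)$ per cycle, and $f\ge|\eta|^p$ gives the bound. □

## 4. Conclusions

Under quadratic growth, restarted CG converges linearly for every restart length. Under fourth-order growth the restart length selects one of three worst-case rates, and the two thresholds can be read off from the Hessian at the solution. Linear convergence is guaranteed exactly when a cycle has one step for each simple positive eigenvalue, two for each multiple one, and at least one more.

Our constants are not explicit, and the proof lets them deteriorate quickly with $r$. For non-isolated minimizers of nonconvex functions we have bounded the distance to $X_f$, but we have not shown that the iterates converge. Since Counterexample 3.8 is not convex, it also remains open whether $r\ge n$ gives linear convergence for convex polynomials of degree greater than four.
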